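\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\setB}{\mathbb{B}}
\newcommand{\setV}{\mathbb{V}}
\newcommand{\setL}{\mathbb{L}}
\newcommand{\setT}{\mathbb{T}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\wh}{\widehat}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\vt}{\bm{\theta}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vg}{\bm{g}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vc}{\bm{c}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
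\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sharp Error Constants of Channel Estimation for IRS-Assisted MIMO Systems with Arbitrary Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An intelligent reflecting surface (IRS) can be tuned only after the cascaded channel has been estimated from known phase patterns and pilots. Qin and Zhu bounded the squared least-squares error of this task by an unspecified multiple of the number of channel entries, and left a logarithmic gap for $D$ cascaded surfaces. This paper determines leading constants and the dependence on the training. We replace the number of entries by the dimension $d$ of the set of channel tensors that the phase patterns can produce. With orthogonal pilots of length $T$ and noise variance $\gamma^2$, the squared least-squares error is $(1+o(1))\gamma^2d/T$ with high probability as the ratio $\beta$ of the smaller to the larger antenna count tends to zero. This holds uniformly over all phase designs, surface sizes and channels. For arbitrary pilots, we give a formula that is always within a factor $6.2$ of the minimax mean squared error, and within a factor $1+27\beta\log(e/\beta)$ when the receiver has the larger array. Both remainders are optimal in $\beta$ up to logarithms. Finally, for $D$ surfaces of $N$ elements under orthogonal training, the minimax error is $(1+o(1))\gamma^2DN(N-1)\log D/T$, so the logarithm cannot be removed.
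\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} obstacles block the direct path of a wireless link, an intelligent reflecting surface (IRS) can supply another one \cite{direnzo}. The surface consists of many passive elements with adjustable phases. These elements take no measurements, so the receiver has to learn the channels on both sides of the surface from pilots reflected under a sequence of phase patterns. Matrix factorization \cite{he} and tensor decomposition \cite{araujo,wei} are standard tools for this problem in multiple-input multiple-output (MIMO) systems.

Such methods are usually compared with a Cram\'er--Rao bound \cite{araujo,wei}, which concerns unbiased estimators and need not be attainable at a given signal-to-noise ratio. Qin and Zhu \cite{qin} gave a nonasymptotic analysis. For $I$ receive antennas, $J$ transmit antennas and $N$ elements, their main theorem bounds the squared error of constrained least squares by $O(\gamma^2N(I+J)/T)$ under a restricted isometry property (RIP) of the pilots. They state a minimax lower bound of the same order, and bounds for $D$ surfaces that differ by a factor $\log D$. None of these expressions involves the phase patterns, and the constants are unspecified.

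General covering bounds for polynomial images \cite{zhang} apply to any phase patterns, but lose constants and a logarithm of the ambient dimension. Precise asymptotic errors are known for low-rank matrix denoising \cite{donoho,gavish}, to which the IRS problem reduces when the phase sequences of the elements are orthogonal. That requires at least $N$ patterns. With fewer patterns, or with correlated ones, the contributions of the elements are coupled and may not even be identifiable. This leads to the following question.

\begin{tcolorbox}[colback=white,left=1mm,top=1mm,bottom=1mm,right=1mm,boxrule=.3pt]
{\bf Question}: For a given, arbitrary choice of phase patterns and pilots, what is the smallest achievable estimation error, including its leading constant?
\end{tcolorbox}

\subsection{Our contribution}
We first turn the upper bound of \cite{qin} into a two-sided estimate with leading constant one, valid for every phase design and every channel (Theorem~\ref{thm:ls}). We then determine the minimax error for every phase design and every pilot matrix, within a factor $6.2$ in general and to leading order when the receive array is much larger than the transmit array (Theorem~\ref{thm:minimax}). Examples show that the remainders in both theorems have the right order up to logarithms. For multi-hop systems, we prove that the factor $\log D$ is necessary and find its coefficient (Theorems~\ref{thm:multi} and~\ref{thm:log}).

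The main new tool is Lemma~\ref{lem:mix}. The channel set is a union of linear subspaces, one for each value of the smaller channel matrix. The lemma replaces this continuum by a probability distribution on subspaces, at a cost governed by the nonlinear parameters and independent of the conditioning of the design. Its proof starts from classical volume estimates for complex varieties \cite{chirka,demailly,skoda}. Our estimators use the exponential weights of Leung and Barron \cite{leung} and the averaging of posterior estimates of Yang and Barron \cite{yang}. The basic lower bound is a local minimax argument in the manner of H\'ajek \cite{hajek}.

\subsection{Notations}
Tensors, matrices and vectors are written as $\calB$, $\bm B$ and $\bm b$, with Matlab-style indexing. Tensors are identified with vectors when convenient, and $\|\cdot\|$ is then the Frobenius norm $\|\cdot\|_F$. We write $\langle\vx,\vy\rangle=\vy^{\rm H}\vx$, $[K]=\{1,\dots,K\}$, and $\bm P_{\setL}$ for the orthogonal projector onto $\setL$. Logarithms are natural. The constants $c,C$ and those hidden in $O(\cdot)$ and $\Omega(\cdot)$ are universal. A property holds generically if it holds outside a proper algebraic subset.

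\section{Single-Hop IRS-Assisted MIMO System}

\subsection{Model formulation}
We use the model of \cite{qin}, with $I=LP$ antennas in total at the base stations and $J=UM$ at the user terminals. Training consists of $K$ blocks of $T$ time slots, and block $k$ yields
\begin{equation}\label{eq:model}
\bm Y(k)=\bm H\diag(\bm s(k))\bm G\bm X+\bm W(k),\qquad k\in[K].
\end{equation}
The channels $\bm H\in\C^{I\times N}$ and $\bm G\in\C^{N\times J}$ are unknown, and the noise entries are independent $\CN(0,\gamma^2)$. The phase design $\bm S\in\C^{K\times N}$, with rows $\bm s(k)^\top$, is any known nonzero matrix. The pilot matrix $\bm X\in\C^{J\times T}$ is known and fixed; for random pilots our results hold conditionally on $\bm X$. Let
$0<\lambda_1\le\dots\le\lambda_J$ be the eigenvalues of $\bm X\bm X^{\rm H}$. (If $\lambda_1=0$, every estimator has infinite worst-case error.) The pilots are \emph{orthogonal} if $\bm X\bm X^{\rm H}=T\Id$.

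Let $\setB$ be the set of tensors with slices $\calB(:,k,:)=\bm H\diag(\bm s(k))\bm G$, and let $\calX$ multiply each slice by $\bm X$. Then \eqref{eq:model} reads $\mathcal Y=\calX(\calB^\star)+\mathcal W$. We study the least-squares estimator and the minimax error,
\begin{equation}\label{eq:defs}
\wh\calB\in\argmin_{\calB\in\overline{\setB}}\|\calX(\calB)-\mathcal Y\|_F^2,
\qquad
R=\inf_{\widetilde\calB}\sup_{\calB^\star\in\setB}\E\|\widetilde\calB-\calB^\star\|_F^2 .
\end{equation}
The closure ensures that $\wh\calB$ exists, and any minimizer over $\setB$ is also one over $\overline\setB$. Restricting $\bm H,\bm G$ to have full rank, as in \cite{qin}, does not change $R$, because risks are lower semicontinuous in $\calB^\star$ by Fatou's lemma.

The RIP of \cite{qin} asks that $\|\calX(\calB)\|_F^2/T$ lie between $(1\pm\delta)\|\calB\|_F^2$ on $\setB$. Since $\setB$ contains $\bm h\otimes\bm S(:,n)\otimes\vg$ for all $\bm h,\vg$, it is equivalent to $(1-\delta)T\le\lambda_1\le\lambda_J\le(1+\delta)T$.

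\subsection{Degrees of freedom of the channel tensor}
Let $\setB_j$ be the channel set with $j$ transmit antennas in place of $J$. Let $d_j$ be its complex dimension, that is, the generic rank of the Jacobian of $(\bm H,\bm G)\mapsto\calB$. Put $d_0=0$ and $d=d_J$. Each $d_j$ is obtained almost surely from one rank computation at Gaussian $\bm H,\bm G$. It is also controlled by the numbers
\begin{equation}\label{eq:rho}
\rho_j=\min_{A\subseteq[N]}\big\{j\rank\bm S(:,A)+N-|A|\big\}.
\end{equation}

\begin{lemma}\label{lem:dim}
For every $j\ge1$,
$\;\max\{I,j\}\,\rho_{\min\{I,j\}}\le d_j\le(I+j-1)\,\rho_{\min\{I,j\}}$.
\end{lemma}

The proof is in Appendix~\ref{app:dim}. In particular $d\le N(I+J-1)$, with equality when $\bm S$ has independent columns, because $\setB$ is then a linear copy of $N$ sets of rank-one matrices. If any $\min\{K,N\}$ columns of $\bm S$ are independent, as for uniformly random phases or consecutive DFT rows, then $\rho_j=\min\{N,jK\}$.

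The phase design and the pilots enter our bounds through
\begin{equation}\label{eq:phi}
\Phi=\gamma^2\sum_{j=1}^J\frac{d_j-d_{j-1}}{\lambda_j},
\end{equation}
which equals $\gamma^2d/T$ for orthogonal pilots. The remainders depend on
\[
\beta=\frac{\min\{I,J\}}{\max\{I,J\}},\qquad \eta=\beta\log\frac e\beta\le1 .
\]

\subsection{Optimal error analysis}
We begin with the estimator analyzed in \cite{qin}.

\begin{theorem}[Two-sided bound on the least-squares error]\label{thm:ls}
Fix any $\bm S$, $\bm X$, $\calB^\star\in\setB$ and $t\ge1$, and set $\varepsilon=C(\sqrt\eta+\sqrt{t/d}+t/d)$. With probability at least $1-5e^{-t}$, every minimizer in \eqref{eq:defs} satisfies
\begin{equation}\label{eq:ls}
(1-\varepsilon)\gamma^2d\le\|\calX(\wh\calB-\calB^\star)\|_F^2\le(1+\varepsilon)\gamma^2d .
\end{equation}
If the RIP holds with constant $\delta$, then on the same event
\[
\frac{1-\varepsilon}{1+\delta}\cdot\frac{\gamma^2d}{T}\le\|\wh\calB-\calB^\star\|_F^2\le\frac{1+\varepsilon}{1-\delta}\cdot\frac{\gamma^2d}{T}.
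\]
\end{theorem}

The proof is in Appendix~\ref{app:ls}. Taking $t=N(I+J)$ recovers \cite[Theorem~2]{qin}. Taking $t=\eta d$, which is at least $\log(e/\beta)$, gives $\varepsilon=O(\sqrt\eta)$ with probability tending to one as $\beta\to0$. For $J\ll I$ we have $d\approx I\rho_J$, and $\gamma^2I\rho_J$ is the mean prediction error of linear least squares with a known generic $\bm G$. Thus, to leading order, not knowing $\bm G$ costs nothing, even when the signal is too weak or the training too short for $\bm G$ to be recovered.

The next result concerns all estimators and does not assume the RIP.

\begin{theorem}[Minimax error for arbitrary training]\label{thm:minimax}
For all $I,J,K,N$, all $\bm S$ and all $\bm X$,
\[
\Phi\le R\le6.2\,\Phi .
\]
If $J\le I$, or if the pilots are orthogonal, then also
\[
R\le(1+27\eta)\,\Phi .
\]
For orthogonal pilots, moreover,
$\inf_{\widetilde\calB}\sup_{\calB^\star}\E\|\widetilde\calB-\calB^\star\|_F\ge\gamma\sqrt{(d-1/2)/T}$.
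\end{theorem}

The proof is in Appendix~\ref{app:minimax}. Lemma~\ref{lem:dim} and summation by parts give, for $J\le I$,
\begin{equation}\label{eq:explicit}
R=\big(1+O(\eta)\big)\,\gamma^2I\sum_{j=1}^J\frac{\rho_j-\rho_{j-1}}{\lambda_j}.
\end{equation}
For a design with $\rho_j=\min\{N,jK\}$, this shows how the number of blocks decides which pilot eigenvalues matter. $(i)$ If $K\ge N$, the leading term is $\gamma^2IN/\lambda_1$. $(ii)$ If $N=mK$ with $m\in[J]$, it is $\gamma^2IK\sum_{j\le m}1/\lambda_j$. $(iii)$ If $N\ge JK$, then $\setB$ is the whole tensor space and $R=\gamma^2IK\sum_j1/\lambda_j$.

The two theorems have different remainders, and the difference is real.

\begin{proposition}[Sharpness of the remainders]\label{prop:sharp}
Let the pilots be orthogonal.
\begin{itemize}
\item[(i)] Let $\bm S$ be fixed with nonzero orthogonal columns, and let $\calB^\star=0$. As $I,J\to\infty$ with $\beta$ fixed, $\|\wh\calB-\calB^\star\|_F^2/\Phi\to1+2\sqrt\beta/(1+\beta)$ in probability.
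\item[(ii)] For $J=K=N=2$ and every $I\ge2$, some design with unit-modulus entries has $R\ge(1+c\beta)\Phi$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. So least squares attains the optimal leading constant as $\beta\to0$, but not the optimal second-order term, and the identity $R=\Phi$ fails for some designs.

\subsection{Comparison with Prior Work \cite{qin}}
Table~\ref{tab} summarizes the results. By Lemma~\ref{lem:dim}, the rate $\gamma^2N(I+J)/T$ of \cite{qin} has the correct order exactly when $\rho_{\min\{I,J\}}$ is comparable to $N$. Otherwise the true error is smaller by the factor $N/\rho_{\min\{I,J\}}$, up to constants. The lower bound of \cite[Theorem~3]{qin} therefore needs a hypothesis on $\bm S$. Indeed, for orthogonal pilots the estimate $\bm Y(k)\bm X^{\rm H}/T$ has mean squared error $\gamma^2KIJ/T$, however large $N$ is. Theorem~\ref{thm:minimax} supplies a lower bound valid for every design.

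\begin{table}[ht]
\renewcommand{\arraystretch}{1.5}
\centering
\caption{Squared errors in units of $\gamma^2/T$ for orthogonal pilots. The last column is the setting of Theorem~\ref{thm:log}.}
\label{tab}
\begin{tabular}{|c||c|c|c|}\hline
 & Least squares & Minimax error & $D$ surfaces\\\hline\hline
\cite{qin} & $O(N(I+J))$ & $\Omega(N(I+J))$ (see text) & $\Omega(DN^2)$ and $O(DN^2\log D)$\\\hline
Ours & $(1\pm O(\sqrt\eta))\,d$ & between $d$ and $\min\{6.2,\,1+27\eta\}\,d$ & $(1+o(1))\,DN(N-1)\log D$\\\hline
\end{tabular}
\end{table}

\section{Generalization to Multi-Hop IRS-Assisted MIMO System}

\subsection{Model formulation}
Let the signal pass through $D$ surfaces with $N_1,\dots,N_D$ elements, and put $N_0=J$, $N_{D+1}=I$. The channel tensor has slices
\[
\calB(:,k,:)=\bm B_D\diag(\bm s_D(k))\bm B_{D-1}\cdots\bm B_1\diag(\bm s_1(k))\bm B_0,
\]
with unknown $\bm B_m\in\C^{N_{m+1}\times N_m}$ and known $\bm s_m(k)$. We define $\setB$, $\setB_j$, $d_j$, $\wh\calB$, $R$ and $\Phi$ as before, and assume $\setB\ne\{0\}$. Diagonal scalings can be moved across each surface. Generically they normalize the first columns of $\bm B_0,\dots,\bm B_{D-1}$ to all ones, so
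\begin{equation}\label{eq:gauge}
d\le\sum_{m=0}^DN_mN_{m+1}-\sum_{m=1}^DN_m .
\end{equation}

\subsection{Optimal error analysis}

\begin{theorem}[Bounds for arbitrary multi-hop training]\label{thm:multi}
For all phase designs and pilots,
\begin{equation}\label{eq:multi}
\Phi\le R\le\inf_{0<s<1}\frac{\log(D+1)+\log(1+s^{-2})}{(1-s)^2}\;\Phi .
\end{equation}
For $D\ge3$ the factor is at most $\log D+2\log\log D+C$. In addition, for $t>0$, with probability at least $1-e^{-t}$,
$\|\calX(\wh\calB-\calB^\star)\|_F^2\le8\gamma^2(d\log(2D+2)+t)$.
\end{theorem}

The proof is in Appendices~\ref{app:ls} and~\ref{app:minimax}. Call the phase design \emph{orthogonal} if the matrix with rows $(\bm s_D(k)\otimes\dots\otimes\bm s_1(k))^\top$ has orthogonal columns of equal nonzero norm. Running through all combinations of DFT patterns is an example.

\begin{theorem}[The logarithm is necessary]\label{thm:log}
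Let $N_1=\dots=N_D=N\ge2$ and $I,J\le N$, and let the phase design be orthogonal. For all $D\ge C$ and all pilots,
\[
R=\frac{\gamma^2}{\lambda_1}\,DN(N-1)\,\big(\log D+O(\log\log D)\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:log}.

\subsection{Discussion}
In this setting, Theorem~\ref{thm:log} closes the gap between \cite[Theorems~5 and~6]{qin} in favor of the upper bound. With \eqref{eq:gauge} and $\Phi\le\gamma^2d/\lambda_1$, it also shows that the coefficient of $\log D$ in Theorem~\ref{thm:multi} is optimal. The reason is that perturbations of size about $D^{-1/2}$ in every hop already make two cascades nearly orthogonal, so each complex parameter has about $D$ distinguishable values. A related logarithm of the tensor order appears in the detection threshold for rank-one tensors \cite{perry}.

\section{Conclusion}
The error of IRS channel estimation is governed by the dimensions $d_j$ of the phase design, weighted by the pilot spectrum. For a single surface and a large receive array, the resulting formula is exact to leading order for every design. For long cascades it can be exceeded by a factor $(1+o(1))\log D$, and by no more. Three questions remain.
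\begin{itemize}
\item When $I$ and $J$ are comparable, we locate $R/\Phi$ only within $[1,6.2]$.
\item Our estimators require global optimization or integration over the channel set. We do not give a polynomial-time algorithm.
\item Orthogonal multi-hop training needs $K\ge N^D$ blocks. The leading constant for shorter training is not determined here.
\end{itemize}

\appendices

\section{Geometry of the Channel Set}\label{app:geom}
This appendix applies to every $D\ge1$.

\emph{Whitening.} Write $\bm X=\bm U\bm\Lambda^{1/2}\bm V^{\rm H}$ with $\bm\Lambda=\diag(\lambda_1,\dots,\lambda_J)$, $\bm U$ unitary and $\bm V^{\rm H}\bm V=\Id_J$. The matrices $\bm Y(k)\bm V/\gamma$ are sufficient. Stacked, they form
\[
\vy=\vt+\ve,\qquad\ve\sim\CN(\bm0,\Id),
\]
where $\vt$ has slices $\calB^\star(:,k,:)\bm U\bm\Lambda^{1/2}/\gamma$. An invertible factor on the right is absorbed by the first channel matrix, so $\vt$ ranges over $\setB$. Least squares selects a point $\wh\vt$ of $\overline\setB$ nearest to $\vy$, and $\|\calX(\wh\calB-\calB^\star)\|_F^2=\gamma^2\|\wh\vt-\vt\|^2$.

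Let $\vt_j$ collect the $j$-th columns of all slices, and let $\Pi_j\vt=(\vt_1,\dots,\vt_j)\in\setB_j$. Put $v_j=\gamma^2/\lambda_j$, $v_{J+1}=0$ and $w_j=v_j-v_{j+1}\ge0$. Then
\begin{equation}\label{eq:loss}
\|\widetilde\calB-\calB^\star\|_F^2=\sum_jv_j\|\widetilde\vt_j-\vt_j\|^2,\qquad\Phi=\sum_jw_jd_j .
\end{equation}
Our losses are convex, so randomized estimators may be used: averaging over the randomization does not increase the risk.

\emph{Linear and nonlinear parameters.} Fix $j$ and let $\setV=\overline{\setB_j}\subseteq\C^n$. As the closure of a polynomial image, $\setV$ is an irreducible complex variety, and it is a cone. In statements about $\setV$ we write $d$ for its dimension and $\Delta$ for its degree.

Single out one channel matrix. The channel tensor is linear in it, with a coefficient matrix whose entries are polynomials of degree at most $D$ in the other parameters $\vg$. Let $a$ be the generic rank of this coefficient matrix and let $b=d-a$. Keep $a$ generically independent columns, forming $\bm A(\vg)$. The range is unchanged for generic $\vg$, so $(\vx,\vg)\mapsto\bm A(\vg)\vx$ has dense image in $\setV$ and generic Jacobian rank $d$. At a generic point, complete the $a$ Jacobian columns of $\vx$ to a basis using $b$ coordinates of $\vg$, and freeze the other coordinates. We obtain a map
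\begin{equation}\label{eq:param}
\C^a\times\C^b\ni(\vx,\vg)\longmapsto\bm A(\vg)\vx\in\setV
\end{equation}
of generic rank $d$. By irreducibility, its fibers over generic points of $\setV$ are finite, nonempty and of equal size.

A generic affine subspace of codimension $d$ meets $\setV$ in $\Delta$ such points. Their preimages are isolated solutions of $d$ equations of bidegree at most $(1,D)$. The two-homogeneous B\'ezout theorem \cite{morgan} bounds the number of isolated solutions by $\binom dbD^b$. Hence
\begin{equation}\label{eq:degree}
\Delta\le(D+1)^d,\qquad\log\Delta\le h:=b\log(eDd/b),
\end{equation}
where $h=0$ if $b=0$. Note that $b\le h$. By density and compactness of the Grassmannian, every point of $\setV$ lies in an $a$-dimensional linear subspace contained in $\setV$.

\emph{Volume estimates.} Let $\mu$ be the $2d$-dimensional Hausdorff measure on $\setV$. We use the following classical facts; see \cite{chirka}, \cite[Ch.~III]{demailly} and \cite{skoda}. For an entire function $F$ and $\vc\in\C^n$, the ratio
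\[
\frac{d!}{\pi^dr^{2d}}\int_{\|\vz-\vc\|<r}|F|^2\,{\rm d}\mu
\]
is nondecreasing in $r$. It is at least $|F(\vc)|^2$ if $\vc\in\setV$. For $F\equiv1$ it tends to $\Delta$ as $r\to\infty$.

Let $\phi(\vz)$ be $\kappa\|\vz\|^2$ plus a real affine function, with $\kappa>0$. For any $\vc$ we can write $e^{-\phi(\vz)}=|F(\vz)|^2e^{-\kappa\|\vz-\vc\|^2}$ with $F$ entire. Integrating the bounds on balls against $2\kappa re^{-\kappa r^2}{\rm d}r$ therefore gives
\begin{equation}\label{eq:gauss}
\sup_{\setV}e^{-\phi}\le\Big(\frac\kappa\pi\Big)^d\int e^{-\phi}\,{\rm d}\mu,
\qquad
\Big(\frac\kappa\pi\Big)^d\int e^{-\kappa\|\vz-\vc\|^2}{\rm d}\mu\le\Delta .
\end{equation}
Let $\nu$ be the probability measure proportional to $e^{-\kappa\|\vz-\vc\|^2}\mu({\rm d}\vz)$. Apply the first inequality with $\kappa+\alpha$ in place of $\kappa$, and the second to the normalizing constant. For all $\vy\in\C^n$, $\vz_0\in\setV$ and $\alpha>0$, this yields
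\begin{equation}\label{eq:points}
\int e^{-\alpha\|\vy-\vz\|^2}\nu({\rm d}\vz)\ge
\frac{e^{-\alpha\|\vy-\vz_0\|^2-\kappa\|\vz_0-\vc\|^2}}{\Delta\,(1+\alpha/\kappa)^{d}} .
\end{equation}
The next lemma shows that mixing subspaces instead of points lowers the exponent $d$ to $b$.

\begin{lemma}[Mixture of subspaces]\label{lem:mix}
For each $\vc\in\C^n$ and $\kappa>0$ there is a probability measure $\varpi$, measurable in $\vc$, on $a$-dimensional linear subspaces $\setL\subseteq\setV$ such that, for all $\vy\in\C^n$, $\vz_0\in\setV$ and $\alpha>0$,
\[
\int e^{-\alpha\dist^2(\vy,\setL)}\varpi({\rm d}\setL)\ge
\frac{e^{-\alpha\|\vy-\vz_0\|^2-\kappa\|\vz_0-\vc\|^2}}{\Delta\,(1+\alpha/\kappa)^{b}} .
\]
\end{lemma}

\begin{proof}
Let $\mathcal J(\vx,\vg)$ be the sum of the squared moduli of the $d\times d$ minors of the Jacobian of \eqref{eq:param}. Draw $(\vx,\vg)$ with density proportional to $e^{-\kappa\|\bm A(\vg)\vx-\vc\|^2}\mathcal J(\vx,\vg)$. By the area formula, $\vz=\bm A(\vg)\vx$ has law $\nu$. Let $\varpi$ be the law of the range $\setL$ of $\bm A(\vg)$.

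Fix $\vg$ for which $\bm A=\bm A(\vg)$ has rank $a$, and define $\vx_0$ by $\bm A\vx_0=\bm P_\setL\vy$. The conditional density of $\vx$ has the form
$e^{-\kappa\|\bm A(\vx-\vx_0)\|^2}\sum_i|F_i(\vx)|^2$ with $F_i$ entire. Consider
\[
M(\sigma)=\sigma^a\int e^{-\sigma\|\bm A(\vx-\vx_0)\|^2}\sum_i|F_i(\vx)|^2\,{\rm d}\vx .
\]
Expand each $F_i$ into homogeneous polynomials in $\vx-\vx_0$. Different degrees are orthogonal, and degree $q$ contributes a nonnegative multiple of $\sigma^{-q}$. Thus $M(\kappa+\alpha)\le M(\kappa)$, which says
\[
\E\big[e^{-\alpha\|\vz-\bm P_\setL\vy\|^2}\,\big|\,\vg\big]\le(1+\alpha/\kappa)^{-a}.
\]
Since $\|\vy-\vz\|^2=\dist^2(\vy,\setL)+\|\vz-\bm P_\setL\vy\|^2$, the left side of \eqref{eq:points} is at most
$(1+\alpha/\kappa)^{-a}\int e^{-\alpha\dist^2(\vy,\setL)}\varpi({\rm d}\setL)$. The claim follows from \eqref{eq:points}.
\end{proof}

\section{Proof of Lemma~\ref{lem:dim}}\label{app:dim}
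\begin{proof}
Write $\calB=\sum_n\bm h_n\otimes\bm S(:,n)\otimes\vg_n$ with $\vg_n\in\C^j$, and let $\mathbb G$ be the span of the vectors $\bm S(:,n)\otimes\vg_n$. Those with $n\in A$ span at most $j\rank\bm S(:,A)$ dimensions, so $\dim\mathbb G\le\rho_j$. By the matroid union theorem \cite[Ch.~42]{schrijver}, $\rho_j$ is the largest total size of $j$ disjoint independent sets of columns of $\bm S$. Taking $\vg_n$ to be the $i$-th coordinate vector on the $i$-th set attains $\dim\mathbb G=\rho_j$, so this is the generic value. A similar use of matroid union appears in \cite{nader}.

At a generic point, variations of $\bm H$ span $\C^I\otimes\mathbb G$, of dimension $I\rho_j$. Choose $\rho_j$ indices whose vectors form a basis of $\mathbb G$. For any other index $n$ we have $\bm S(:,n)\otimes\C^j\subseteq\mathbb G$, since otherwise changing $\vg_n$ would increase $\dim\mathbb G$. Varying such a $\vg_n$ adds no dimension. Each chosen index adds at most $j-1$. Hence $I\rho_j\le d_j\le(I+j-1)\rho_j$. Exchanging $\bm H$ and $\bm G$ gives $j\rho_I\le d_j\le(I+j-1)\rho_I$.
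\end{proof}

For $D=1$ we always single out the larger channel matrix in Appendix~\ref{app:geom}. The proof above gives $a=\max\{I,j\}\rho_{\min\{I,j\}}$ and $b/d_j\le\min\{I,j\}/\max\{I,j\}$. Since $x\log(e/x)$ increases on $(0,1]$,
\begin{equation}\label{eq:h}
h\le\eta d_j\qquad\text{if }j=J\text{ or }j\le J\le I .
\end{equation}

\section{Proof of Theorem~\ref{thm:ls}}\label{app:ls}
\begin{proof}
Take $\setV=\overline\setB$, with any $D\ge1$. For $\sigma>0$ define
\[
\Xi(\sigma)=\max_{\vz\in\setV-\vt}\big\{2\sigma\re\langle\vz,\ve\rangle-\|\vz\|^2\big\}
=\sigma^2\|\ve\|^2-\dist^2(\vt+\sigma\ve,\setV),
\]
and let $\vz_\sigma$ be any maximizer. The error to be estimated is $\ell=\|\vz_1\|^2$. For an $a$-dimensional subspace $\setL\subseteq\setV$, the same maximum over $\setL-\vt$ is
\[
\Xi_\setL(\sigma)=\sigma^2\chi_\setL+2\sigma r_\setL\zeta_\setL-r_\setL^2\le\Xi(\sigma).
\]
Here $\chi_\setL=\|\bm P_\setL\ve\|^2$, $r_\setL=\dist(\vt,\setL)$, and $\zeta_\setL=\re\langle\bm P_\setL\vt-\vt,\ve\rangle/r_\setL$ is $\mathcal N(0,1/2)$. We set $\zeta_\setL=0$ if $r_\setL=0$.

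\emph{Step 1: a crude bound.} Apply the first inequality of \eqref{eq:gauss} with $\kappa=1/(2\sigma^2)$. Take expectations using $\E e^{\re\langle\vz,\ve\rangle/\sigma}=e^{\kappa\|\vz\|^2/2}$, and apply the second inequality with $\kappa/2$. This gives
\begin{equation}\label{eq:mgf}
\E e^{\Xi(\sigma)/(2\sigma^2)}\le2^d\Delta .
\end{equation}
Comparison with $\vz=\bm0$ gives $\|\vz_\sigma\|^2\le2\sigma\re\langle\vz_\sigma,\ve\rangle$. Hence $\ell\le\Xi(2)$, which with \eqref{eq:degree} and \eqref{eq:mgf} proves the last assertion of Theorem~\ref{thm:multi}. Likewise $\|\vz_\sigma\|^2\le\Xi(4)$ for $\sigma\le2$. Put $u=h+t\ge1$. With probability at least $1-e^{-t}$,
\begin{equation}\label{eq:crude}
\|\vz_\sigma\|^2\le32(d+u)\qquad\text{for all }\sigma\in(0,2].
\end{equation}

\emph{Step 2: many subspaces are nearly optimal.} Take $\varpi$ from Lemma~\ref{lem:mix} with $\vc=\vt$ and $\kappa=u/(d+u)$. It does not depend on $\ve$. Since $b\le u$, we have $\log\Delta+b\log(1+1/\kappa)\le3h$. Apply the lemma with $\alpha=1$, $\vy=\vt+\sigma\ve$ and $\vz_0=\vt+\vz_\sigma$. On the event \eqref{eq:crude},
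$\int e^{\Xi_\setL(\sigma)-\Xi(\sigma)}\varpi({\rm d}\setL)\ge e^{-35u}$.
The integrand is at most one, so
\begin{equation}\label{eq:near}
\varpi\{\setL:\Xi_\setL(\sigma)\ge\Xi(\sigma)-36u\}\ge e^{-35u}-e^{-36u}\ge e^{-36u}.
\end{equation}

\emph{Step 3: one of them sees typical noise.} For fixed $\setL$ and $x>0$, each of the events $\chi_\setL>a+\sqrt{2ax}+x$, $\chi_\setL<a-\sqrt{2ax}$ and $\zeta_\setL^2>x$ has probability at most $e^{-x}$; see \cite[Lemma~1]{laurent} for the first two. Call $\setL$ typical if none occurs for $x=37u$. By Fubini's theorem and Markov's inequality, with probability at least $1-3e^{-t}$ the other subspaces have $\varpi$-mass less than $e^{-36u}$. Then the set in \eqref{eq:near} contains a typical subspace for every $\sigma\in(0,2]$.

Also fix an $a$-dimensional subspace $\setL_\star\subseteq\setV$ containing $\vt$. With probability at least $1-e^{-t}$, $\chi_{\setL_\star}\ge a-\sqrt{2at}$. We work on the intersection of these events, which has probability at least $1-5e^{-t}$.

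\emph{Step 4: comparison of noise levels.} Let $\setL$ be a typical subspace in \eqref{eq:near}. Evaluating the objective at $\vz_1$ gives $\Xi(\sigma)\ge\sigma\Xi(1)+(\sigma-1)\ell$. Therefore
\begin{equation}\label{eq:compare}
(\sigma-1)\ell\le\Xi_\setL(\sigma)+36u-\sigma\Xi_\setL(1)=(\sigma-1)(\sigma\chi_\setL+r_\setL^2)+36u .
\end{equation}
Moreover $\Xi_\setL(\sigma)+36u\ge\Xi(\sigma)\ge\sigma^2\chi_{\setL_\star}$. Using $2\sigma r\zeta\le r^2/2+2\sigma^2\zeta^2$, we get
\[
r_\setL^2\le2\sigma^2(\chi_\setL-\chi_{\setL_\star})+4\sigma^2\zeta_\setL^2+72u\le C(\sqrt{du}+u).
\]
Let $\tau=\min\{1/2,\sqrt{u/d}\}$. Use \eqref{eq:compare} at $\sigma=1+\tau$ and $\sigma=1-\tau$, with corresponding typical subspaces $\setL$ and $\setL'$:
\[
(1-\tau)\chi_{\setL'}-36u/\tau\le\ell\le(1+\tau)\chi_\setL+r_\setL^2+36u/\tau .
\]
By typicality and $d-a=b\le u$, it follows that $|\ell-d|\le C(\sqrt{du}+u)$. For $D=1$, \eqref{eq:h} gives $u\le\eta d+t$, which proves \eqref{eq:ls}. The statement under the RIP follows from the bounds on $\lambda_1$ and $\lambda_J$.
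\end{proof}

\section{Proof of Theorems~\ref{thm:minimax} and~\ref{thm:multi}}\label{app:minimax}

\subsection{Lower bounds}
\begin{lemma}\label{lem:lsc}
Let the loss $\mathsf L$ be a norm or a squared norm, and let $\mathsf r(\bm\xi)$ be the Bayes risk of estimating a random vector $\bm\xi$ from $\bm\xi+\ve$. Then $\mathsf r$ is invariant under deterministic shifts, and $\bm\xi_t\to\bm\xi$ almost surely implies $\liminf_t\mathsf r(\bm\xi_t)\ge\mathsf r(\bm\xi)$.
\end{lemma}
\begin{proof}
With $\varphi$ the density of $\ve$, we have $\mathsf r(\bm\xi)=\int\min_{\vz}\E[\mathsf L(\vz-\bm\xi)\varphi(\vy-\bm\xi)]\,{\rm d}\vy$, which is shift invariant. Fix $\vy$. Every subsequence of minimizers for $\bm\xi_t$ has a further subsequence that converges or tends to infinity. In both cases Fatou's lemma shows that the lower limit of the minima is at least the minimum for $\bm\xi$. Now apply Fatou's lemma in $\vy$.
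\end{proof}

Let $f$ map the channel matrices $\bm p$ to the channel tensor, and let $\setT$ be the range of its Jacobian $f'(\bm p)$ at any point. Draw $\bm\xi\sim\CN(\bm0,q\bm P_\setT)$ and put $\bm\xi'=f'(\bm p)^\dagger\bm\xi$. The points $tf(\bm p+\bm\xi'/t)$ lie in the cone $\setB$, and after subtracting $tf(\bm p)$ they converge to $\bm\xi$ as $t\to\infty$. The posterior of $\bm\xi$ is Gaussian with covariance $\frac q{1+q}\bm P_\setT$. Lemma~\ref{lem:lsc} and $q\to\infty$ give
\begin{equation}\label{eq:tangent}
R\ge\tr(\bm Q\bm P_\setT),
\end{equation}
where $\bm Q$ multiplies $\vt_j$ by $v_j$.

For orthogonal pilots, generic $\bm p$ and the unsquared loss, the same argument gives the lower bound $\gamma T^{-1/2}\E\|\bm P_\setT\ve\|$. This is at least $\gamma\sqrt{(d-1/2)/T}$, because the Gaussian Poincar\'e inequality bounds the variance of $\|\bm P_\setT\ve\|$ by $1/2$.

For general pilots, take $\bm p$ generic, so that $\dim\Pi_j\setT=d_j$ for all $j$. Then $\setT$ has a basis containing, for each $j$, exactly $d_j-d_{j-1}$ vectors whose first $j-1$ columns vanish and whose $j$-th columns are independent. Multiplying the first channel matrix on the right by $\diag(\epsilon,\epsilon^2,\dots,\epsilon^J)$ applies the same column scaling to $\setT$. Divide the $j$-th group of scaled basis vectors by $\epsilon^j$ and let $\epsilon\to0$. The limits are independent, and those of group $j$ are supported on column $j$. Hence the projectors converge, and \eqref{eq:tangent} gives $R\ge\sum_jv_j(d_j-d_{j-1})=\Phi$ for every $D$.

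\subsection{Upper bounds}
\emph{Step 1: reduction to unweighted loss.} Let $\varrho_j\le n$ be the minimax mean squared error on $\setV=\overline{\setB_j}$ in noise $\CN(\bm0,\Id)$. Given estimators $\wh\vt^{(j)}$ of $\Pi_j\vt$, set
$\widetilde\vt_i=v_i^{-1}\sum_{j\ge i}w_j\wh\vt^{(j)}_i$.
This is a convex combination, so
$\sum_iv_i\|\widetilde\vt_i-\vt_i\|^2\le\sum_jw_j\|\wh\vt^{(j)}-\Pi_j\vt\|^2$. Therefore
\begin{equation}\label{eq:nested}
R\le\sum_jw_j\varrho_j .
\end{equation}
Fix $j$, write $\varrho=\varrho_j$, and use the notation of Appendix~\ref{app:geom}. We show that, for $0<s<1$,
\begin{equation}\label{eq:key}
(1-s)^2\varrho\le\min\{\Gamma_1,\Gamma_2\},\qquad
\begin{aligned}
\Gamma_1&=a+2\log\Delta+2b\log(1+s^{-2}),\\
\Gamma_2&=\log\Delta+d\log(1+s^{-2}).
\end{aligned}
\end{equation}
Steps 2 and 3 construct, for any center $\vc$ and $i=1,2$, an estimator whose risk at every $\vt\in\setV$ is at most
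\begin{equation}\label{eq:centered}
\Gamma_i+s^2\|\vt-\vc\|^2 .
\end{equation}

\emph{Step 2: averaging projections.} Take $\varpi$ from Lemma~\ref{lem:mix} with $\kappa=s^2/2$. Following \cite{leung}, put
$\psi(\vy)=\int e^{-\dist^2(\vy,\setL)/2}\varpi({\rm d}\setL)$, let $\varpi_{\vy}$ have density $e^{-\dist^2(\vy,\setL)/2}/\psi(\vy)$ with respect to $\varpi$, and use the estimator
\[
\int\bm P_\setL\vy\;\varpi_{\vy}({\rm d}\setL)=\vy+\nabla\log\psi(\vy).
\]
Derivatives are taken in the $2n$ real coordinates, each of noise variance $1/2$. The estimator is smooth, and it and its derivative grow polynomially. Gaussian integration by parts gives the risk
\[
n+\E\frac{\operatorname{div}\nabla\psi(\vy)}{\psi(\vy)}
=2a-n+\E\int\dist^2(\vy,\setL)\,\varpi_{\vy}({\rm d}\setL)
\le2a-n-2\E\log\psi(\vy).
\]
The inequality is the nonnegativity of the relative entropy of $\varpi_{\vy}$ with respect to $\varpi$. Since $\E\dist^2(\vy,\setL)=\dist^2(\vt,\setL)+n-a$, Jensen's inequality under $\varpi_{\vt}$ gives
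$-2\E\log\psi(\vy)\le n-a-2\log\psi(\vt)$.
The risk is thus at most $a-2\log\psi(\vt)$. Lemma~\ref{lem:mix} with $\alpha=1/2$ and $\vy=\vz_0=\vt$ proves \eqref{eq:centered} for $i=1$.

\emph{Step 3: averaging posterior means.} Take $\nu$ as in \eqref{eq:points} with $\kappa=s^2$. Let $\ve'$ be an independent copy of $\ve$. For $\tau\in[0,1]$, the vector $\sqrt\tau\vy+\sqrt{1-\tau}\ve'$ is $\sqrt\tau\vt$ plus standard noise. Let $\bm m_\tau$ be the posterior mean computed from it with prior $\nu$, and define
\[
\Psi(\tau)=-\E\log\int e^{2\sqrt\tau\re\langle\vz-\vt,\ve\rangle-\tau\|\vz-\vt\|^2}\nu({\rm d}\vz).
\]
The prior has Gaussian tails. Differentiation and Gaussian integration by parts give $\Psi'(\tau)=\E\|\bm m_\tau-\vt\|^2$, a case of the mismatched estimation identity of \cite{verdu}. Since $\Psi(0)=0$, the estimator $\bm m_\tau$ with $\tau$ uniform on $[0,1]$ has risk $\Psi(1)$. Jensen's inequality under the probability measure proportional to $e^{-\|\vz-\vt\|^2}\nu({\rm d}\vz)$ gives
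$\Psi(1)\le-\log\int e^{-\|\vz-\vt\|^2}\nu({\rm d}\vz)$.
Now \eqref{eq:points} with $\alpha=1$ and $\vy=\vz_0=\vt$ proves \eqref{eq:centered} for $i=2$.

\emph{Step 4: estimating the center.} With fresh standard noise $\ve''$, the vectors
\[
\vy'=\vy+\sqrt{(1-s)/s}\,\ve'',\qquad\vy''=\vy-\sqrt{s/(1-s)}\,\ve''
\]
are independent observations of $\vt$ with variances $1/s$ and $1/(1-s)$. Because $\setV$ is a cone, for any $\epsilon>0$ there is an estimator $\vc(\vy')$ with risk at most $(\varrho+\epsilon)/s$ on $\setV$. Apply the estimator in \eqref{eq:centered} to $\sqrt{1-s}\,\vy''$ with center $\sqrt{1-s}\,\vc(\vy')$, and divide by $\sqrt{1-s}$. The risk is at most $\Gamma_i/(1-s)+s(\varrho+\epsilon)$. This is an upper bound on $\varrho$, and \eqref{eq:key} follows.

\emph{Step 5: conclusion.} By \eqref{eq:degree}, $\Gamma_2\le d_j(\log(D+1)+\log(1+s^{-2}))$. With \eqref{eq:loss} and \eqref{eq:nested}, this proves \eqref{eq:multi}. For $D=1$ and $s=1/5$ the factor is $(\log52)/0.64<6.2$. For $D\ge3$, take $s=1/(2\log D)$ and use $(1-s)^{-2}\le1+6s$, valid for $s\le1/2$.

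Finally, $\varrho_j\le d_j+27h$. If $b=0$, then $\setV$ is a linear space and this is clear. Otherwise take $s=b/(2d_j)$. Then $b\log(1+s^{-2})\le2h$, so $\Gamma_1\le d_j+6h$ and
\[
\varrho_j\le(1+3b/d_j)(d_j+6h)\le d_j+27h .
\]
If $J\le I$, \eqref{eq:h} applies to every $j$. For orthogonal pilots only $w_J$ is nonzero. In both cases \eqref{eq:nested} gives $R\le(1+27\eta)\Phi$. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
\begin{proof}
(i) Projecting on the normalized columns of $\bm S$ separates least squares into $N$ best rank-one approximations of independent $I\times J$ standard complex Gaussian matrices. Each has squared norm $(1+o(1))(\sqrt I+\sqrt J)^2$ in probability \cite{johansson}. Divide their sum by $d=N(I+J-1)$.

(ii) We first construct a prior on $\{(x_1,x_2)\in\C^2:x_1x_2=0\}$ with Bayes risk greater than one, using the recurrence argument of Brown \cite{brown}. A fair coin selects an axis. The coordinate on that axis has density $\psi^2/Z$, where $\psi(x)=(1-\log_+|x|/\log r)_+$ and $Z=\int\psi^2$. Let $\varphi$ be the $\CN(0,1)$ density, $F=\psi^2*\varphi$, and $m(y)$ the scalar posterior mean.

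If the axis is revealed, Brown's identity and convexity of Fisher information give Bayes risk
\[
1-\frac1Z\int|\nabla\sqrt F|^2\ge1-\frac1Z\int|\nabla\psi|^2=1-\frac{2\pi}{Z\log r}.
\]
By the law of total variance, hiding the axis adds
\[
\frac1{2Z}\int\frac{p_1p_2}{p_1+p_2}\big(|m(y_1)|^2+|m(y_2)|^2\big)\,{\rm d}\vy,
\qquad p_1=F(y_1)\varphi(y_2),\quad p_2=\varphi(y_1)F(y_2).
\]
As $r\to\infty$, $F\to1$ and $m(y)\to y$ pointwise, so the integral has positive lower limit. For a fixed large $r$, the Bayes risk is therefore $1+c_0$ with $c_0>0$.

Now let $\bm S$ have columns $(1,1)^\top$ and $(1,e^{{\rm i}\phi})^\top$, where $\tan(\phi/2)=t^{-2}$. Here $d=2I+2$. After a unitary change of the block index, $\setB$ consists of the pairs of slices $(\bm Z_1+\bm Z_2,\,t^{-2}\bm Z_2)$ with $\rank\bm Z_i\le1$. It contains $(\bm M,\bm M\bm F)$ whenever $\bm M\in\C^{I\times2}$ and $\bm F\in\C^{2\times2}$ has determinant $0$ and trace $t^{-2}$. Indeed, $t^2\bm F$ and $\Id-t^2\bm F$ then both have rank one.

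Draw $(x_1,x_2)$ from the prior above. Independently, draw $x_0$ and the entries of $\bm M_0\in\C^{I\times2}$ from $\CN(0,q)$. Change the vanishing coordinate of $(x_1,x_2)$ to obtain $(x_1',x_2')$ with $x_1'x_2'=x_0(1-x_0)/t$, and put
\[
\bm M=\bm M_0+\begin{bmatrix}t^2&0\\0&t\\\bm0&\bm0\end{bmatrix},\qquad
\bm F=\begin{bmatrix}x_0/t^2&x_1'/t^2\\x_2'/t&(1-x_0)/t^2\end{bmatrix}.
\qquad\text{Then}\quad
\bm M\bm F\longrightarrow\begin{bmatrix}x_0&x_1\\x_2&0\\\bm0&\bm0\end{bmatrix}
\]
almost surely as $t\to\infty$. After removing the deterministic shift of $\bm M$, the limiting prior has Bayes risk $(2I+1)\frac q{1+q}+1+c_0$, which exceeds $d+c_0/2$ for large $q$. By Lemma~\ref{lem:lsc}, $TR/\gamma^2\ge d+c_0/4$ for large $t$. Since $\beta=2/I$, the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:log}}\label{app:log}
\begin{proof}
By \eqref{eq:gauge}, $d\le(D+2)N(N-1)$. The upper bound follows from Theorem~\ref{thm:multi} and $\Phi\le v_1d$.

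For the lower bound, work in the whitened model. Let $\bm B_0$ have first column $\bm1/\sqrt N$ and $\bm B_D$ have first row $\bm1^\top$, with all other entries zero. By orthogonality of the design, the channel tensor is a fixed multiple of an isometric image of
\[
\calP(i_1,\dots,i_D)=N^{-1/2}\prod_{m=1}^{D-1}\bm B_m(i_{m+1},i_m),
\]
and it is supported on the first column, whose weight in \eqref{eq:loss} is $v_1$. It suffices to show that estimating multiples of such tensors in standard noise has minimax risk at least $DN(N-1)(\log D-2\log\log D-C)$.

\emph{Step 1: an alphabet of columns.} A letter is a pair $(\bm p,\bm\phi)$ of vectors in $[-1/4,1/4]^N$, each with zero sum. It defines the unit column with entries $\sqrt{(1+p_i)/N}\,e^{{\rm i}\phi_i}$. The squared distance between letters is $(\|\bm p-\bm p'\|^2+\|\bm\phi-\bm\phi'\|^2)/N$.

The projection of $[-1/8,1/8]^{N-1}\times\{0\}$ onto $\bm1^\perp$ lies in $[-1/4,1/4]^N$ and has volume $4^{-(N-1)}/\sqrt N\ge8^{-(N-1)}$. So the letters have Euclidean volume at least $64^{-(N-1)}$. A ball of radius $\epsilon$ in the letter distance has volume $(\pi N\epsilon^2)^{N-1}/(N-1)!\le(2\pi e\epsilon^2)^{N-1}$. A maximal $\epsilon$-separated alphabet therefore has size
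\[
Q\ge(1100\epsilon^2)^{-(N-1)} .
\]
A word assigns a letter to each of the $(D-3)N$ columns of $\bm B_2,\dots,\bm B_{D-2}$. All columns of $\bm B_1$ and $\bm B_{D-1}$ use the letter $(\bm0,\bm0)$. Every word gives a tensor $\calP$ of unit norm.

\emph{Step 2: inner products.} For two words, let $\bm T_m$ be the entrywise product of $\bm B_m$ and the conjugate of $\bm B_m'$. Then
$\langle\calP,\calP'\rangle=\bm1^\top\bm T_{D-1}\cdots\bm T_1\bm1/N$.
The entries of $\bm T_m$ have modulus at least $1/(2N)$. Their arguments lie in $[-1/2,1/2]$ and sum to zero in each column. If column $l$ carries the letters $(\bm p,\bm\phi)$ and $(\bm p',\bm\phi')$, then
\begin{equation}\label{eq:amp}
\sum_i|\bm T_m(i,l)|=1-\frac1{2N}\sum_i\Big(\sqrt{1+p_i}-\sqrt{1+p_i'}\Big)^2\le1-\frac{\|\bm p-\bm p'\|^2}{10N}.
\end{equation}
In particular $\|\bm T_m\|_{1\to1}\le1$, where this norm is the largest absolute column sum.

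Fix $2\le m\le D-2$ and $l$. Let $\alpha_i=\phi_i-\phi_i'$ be the argument of $\bm T_m(i,l)$, let $\alpha'_{ji}$ be that of $\bm T_{m+1}(j,i)$, and let $\omega_j\in[-1,1]$ be that of $(\bm T_{m+1}\bm T_m)(j,l)$. Using $\cos x\le1-x^2/3$ for $|x|\le2$,
\begin{align*}
\sum_j|(\bm T_{m+1}\bm T_m)(j,l)|
&=\sum_{j,i}|\bm T_{m+1}(j,i)\bm T_m(i,l)|\cos(\alpha_i+\alpha'_{ji}-\omega_j)\\
&\le\sum_i|\bm T_m(i,l)|-\frac1{12N^2}\sum_{j,i}(\alpha_i+\alpha'_{ji}-\omega_j)^2 .
\end{align*}
Since $\sum_j\alpha'_{ji}=0$ and $\sum_i\alpha_i=0$, averaging over $j$ inside the square shows that the last double sum is at least $N\sum_i\alpha_i^2$. With \eqref{eq:amp}, the column sum is at most $1-\delta_{m,l}^2/12$, where $\delta_{m,l}$ is the distance between the two letters. The lower bound on the entries of $\bm T_{m-1}$ now gives
\[
\|\bm T_{m+1}\bm T_m\bm T_{m-1}\|_{1\to1}\le1-\frac1{24N}\sum_l\delta_{m,l}^2 .
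\]
Triples whose centers $m$ agree modulo $3$ are disjoint. Choosing the best residue class,
\begin{equation}\label{eq:overlap}
|\langle\calP,\calP'\rangle|\le\exp\Big(-\frac1{72N}\sum_{m,l}\delta_{m,l}^2\Big).
\end{equation}

\emph{Step 3: a code.} Set $\epsilon^2=72(\log D)^2/(D-3)$ and $n_0=(D-3)N$. A Hamming ball of radius $n_0/\log D$ contains at most $2^{n_0}Q^{n_0/\log D}$ words. Greedy selection gives $e^\Lambda$ words at mutual Hamming distance at least $n_0/\log D$, where
\[
\Lambda\ge n_0\Big[\Big(1-\frac1{\log D}\Big)\log Q-\log2\Big]\ge DN(N-1)(\log D-2\log\log D-C).
\]
By \eqref{eq:overlap}, their tensors satisfy $|\langle\calP_i,\calP_{i'}\rangle|\le1/D$ for $i\ne i'$. Also $\Lambda\ge D$ for large $D$.

\emph{Step 4: no estimator correlates with the signal.} This is the usual strong converse, which also underlies all-or-nothing results such as \cite{niles}. Let $\vt^{(i)}=r\calP_i$ with $r^2=\Lambda-2\Lambda^{3/4}$. For any estimator $\widetilde\vt$, let $A_i$ be the event $\|\widetilde\vt-\vt^{(i)}\|^2<r^2(1-2/D)$. On $A_i$ we have $|\langle\widetilde\vt,\calP_i\rangle|^2>2\|\widetilde\vt\|^2/D$. The Gram matrix of any $k$ of the $\calP_i$ has norm at most $1+k/D$, so at most $D$ of the events occur together.

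Let $\mathbb P_i$ be the law of the data under $\vt^{(i)}$, and $\mathbb P_0$ the law under pure noise. Under $\mathbb P_i$, the log-likelihood ratio against $\mathbb P_0$ has mean $r^2$ and variance $2r^2$. Chebyshev's inequality gives
$\mathbb P_i(A_i)\le e^{r^2+\Lambda^{3/4}}\mathbb P_0(A_i)+2\Lambda^{-1/2}$.
Since $\sum_i\mathbb P_0(A_i)\le D$, some $i$ has $\mathbb P_i(A_i)\le De^{-\Lambda^{3/4}}+2\Lambda^{-1/2}$. The risk at this $\vt^{(i)}$ is at least
\[
r^2(1-2/D)\big(1-\mathbb P_i(A_i)\big)\ge\Lambda\big(1-CD^{-1/4}\big),
\]
which is the required bound.
\end{proof}

\end{document}
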